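\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=2.6cm,vmargin=2.6cm]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\p}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Sequential Naive Learning: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Arieli, Babichenko, and Mueller-Frank study agents who choose binary actions in
sequence and use the proportion of earlier actions as their prior. They show
that probability matching is the unique decision rule under which the state is
learned in every informative information structure. Their proof rests on limit
theorems for generalized P\'olya urns. We give a short, self-contained proof of
both directions that uses only expectations at finite times. The proof yields an
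explicit error bound and needs no continuity of the decision rule. It also gives
exact conditions for learning when signal distributions differ across agents and
when there are $n$ states.
\end{abstract}

\section{Introduction}\label{introduction}

A consumer who chooses between two products often knows their market shares and
little else about earlier buyers. A simple way to use this information is to
treat a product's share as the prior probability that it is the better one, and
then to update on one's own signal. Arieli, Babichenko, and Mueller-Frank
\cite{abm}, henceforth ABM, call this \emph{DeGroot prior formation}. Their main
theorem states that such agents learn the state in every informative information
structure exactly when they use \emph{probability matching}, that is, when they
take each action with the posterior probability that it is correct.

ABM view the actions as a generalized P\'olya urn and draw three facts from
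Hill, Lane, and Sudderth \cite{hls}. First, the proportion in the urn converges
almost surely. Second, under a positive drift the limit is $1$, although $0$ is
also a rest point. Third, from suitable initial compositions a stable interior
rest point is the limit with positive probability. To use the third fact they
construct an auxiliary continuous urn, couple it with the actions, and argue
about which compositions can be reached.

We show that all of this can be avoided. Our proof of their theorem, restated as
Theorem \ref{th:main}, has one idea for each direction.

\paragraph{Sufficiency} Give each agent who acts correctly a score of $1/k$,
where $k$ is the number of correct actions before hers. The scores handed out
are $1,\frac12,\frac13,\dots$, so their total is at most a harmonic sum. Under
probability matching, the expected score of agent $t+1$ exceeds $1/t$ by a
factor that stays above $1$ unless mistakes become rare. Since the harmonic
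series diverges, mistakes must become rare.

\paragraph{Necessity} If the decision rule overweights action $1$ at some belief
and signals are weak, then a large enough share of action $1$ tends to persist,
even in state $0$. A gambler's ruin bound shows that learning in state $0$
requires this share to be unreachable. It is then unreachable in state $1$ too.

\medskip
The only probabilistic tools are iterated expectations, Markov's inequality, and
$\E[Y^2]\geq(\E Y)^2$. The proof uses no martingale convergence theorem, law of
large numbers, stopping time, or coupling.

The same computation settles two variants that ABM consider. Theorem
\ref{th:gl} replaces their sufficient condition for learning from heterogeneous
signals with a necessary and sufficient one. Theorem \ref{th:n} characterizes
learning with $n$ states, and shows that their extension to this case needs an
additional hypothesis.

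After discussing earlier work in Section \ref{literature}, we recall the model
in Section \ref{model}. The results are stated in Sections \ref{results} and
\ref{extensions}, followed by remarks in Section \ref{conclusion}. Section
\ref{proofs} contains the complete proofs.

\section{Related Literature}\label{literature}

The closest work is ABM \cite{abm}, which contains the only earlier proof of the
characterization that we know of. We keep two ideas from their necessity
argument: testing the decision rule on a weak binary signal, and transferring
finite histories from one state to the other. Our inequality \eqref{eq:gain} is
a quantitative form of their observation that probability matching creates a
drift toward the true state.

A different route to urn limit theorems is stochastic approximation. Renlund
\cite{renlund} proves convergence to a rest point and, by a separate argument,
excludes unstable rest points on the boundary. Our counting inequality takes the
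place of both steps.

The devices we use have precedents. Sums of reciprocal counts are a standard
tool for reinforced processes; see Tarr\`es \cite{tarres04} and
\cite[Lemma 1.1 and Proposition 2.3]{tarres11}, where they are identified with
harmonic numbers and combined with martingale convergence. Our bound
\eqref{eq:count} is an instance of that identification. In statistics, drawing a
label from the current posterior and then treating it as data is the
probabilistic teacher of Agrawala \cite{agrawala}. Recording the posterior
itself, in place of a draw from it, gives Newton's \cite{newton} recursive
estimate of mixing weights. Martin and Ghosh \cite{mg}, following Ghosh and
Tokdar, analyze that recursion through the Kullback--Leibler divergence. Our
harmonic sum is a discrete counterpart of their logarithmic Lyapunov function,
with the advantage that it produces no remainder terms. Finally, the exponential
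in our necessity proof is the classical one of ruin theory. ABM use a gambler's
ruin argument for a different result, on quasi-Bayesian priors, which we do not
revisit.

Our contribution is to combine these devices so that only monotone sequences of
real numbers have to be followed to the limit.

\section{The Model}\label{model}

The model is that of ABM. An unobserved state $\omega\in\{0,1\}$ equals $1$ with
probability $\mu$. Agents act in sequence, and agent $t$ takes an action
$a_t\in\{0,1\}$. We write $\p_\omega$ and $\E_\omega$ for probability and
expectation in state $\omega$.

\subsubsection*{The Information Structure}

In state $\omega$ the agents' private signals are independent draws from a
distribution $F_\omega$ on a measurable space $S$, where $F_0\neq F_1$. Let
$\nu=F_0+F_1$, and let $g_0,g_1\geq0$ be densities of $F_0,F_1$ with respect to
$\nu$, chosen so that $g_0+g_1=1$. We measure informativeness by
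$$\delta=\int(g_1-g_0)^2\dd\nu\in(0,2].$$

\subsubsection*{Belief Updating and Decision Rule}

The history is seeded with one action of each kind, say $a_1=0$ and $a_2=1$. For
$t\geq2$ let
$$k_t=a_1+\dots+a_t,\qquad x_t=k_t/t\in(0,1).$$
Under DeGroot prior formation, denoted by $d$, agent $t+1$ adopts the prior
$x_t$. By Bayes' rule, a prior $x\in(0,1)$ and a signal $s$ give the posterior
$xg_1(s)/q_x(s)$, where
$$q_x=xg_1+(1-x)g_0.$$
Note that $0<q_x\leq1$ and $\int q_x\dd\nu=1$.

A \emph{decision rule} is a nondecreasing function
$\sigma:[0,1]\to[0,1]$.\footnote{ABM also require continuity at the endpoints
and one-sided continuity elsewhere. We need neither.} An agent with posterior
$y$ takes action $1$ with probability $\sigma(y)$, randomizing independently of
everything else. Hence in state $\omega$, given the first $t$ actions,
$a_{t+1}=1$ has probability $f_\omega(x_t)$, where
$$f_\omega(x)=\int\sigma\Big(\frac{xg_1}{q_x}\Big)g_\omega\dd\nu.$$
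Exchanging the labels $0$ and $1$ gives a model of the same form, with the same
$\delta$ and with the decision rule $y\mapsto1-\sigma(1-y)$. Probability
matching, $\sigma(y)=y$, is unchanged by this exchange.

\section{Learning under DeGroot Prior Formation}\label{results}

We use the two notions of learning in ABM.

\begin{definition}
The heuristic $(d,\sigma)$ satisfies \emph{asymptotic learning} in the
information structure $(\mu,F_0,F_1,S)$ if $\p(a_t=\omega)\to1$. It satisfies
\emph{adequate learning} if this is so in every information structure whose
distributions $F_0\neq F_1$ are mutually absolutely continuous.
\end{definition}

When $0<\mu<1$, asymptotic learning means that $\E_\omega a_t\to\omega$ in both
states. Averaging over agents, it implies
\begin{equation}\label{eq:avg}
\E_0x_t\to0\quad\text{and}\quad\E_1x_t\to1.
\end{equation}

\subsection{Specified Information Structures}

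The first sentence of the following result is Theorem 1 of ABM.

\begin{theorem}\label{th:main}
Adequate learning holds for $(d,\sigma)$ if and only if $\sigma(y)=y$ for all
$y\in[0,1]$. More precisely:
\begin{enumerate}
\item[(i)] Under probability matching, for all $F_0\neq F_1$, both states
$\omega$, and all $t\geq3$,
$$\p_\omega(a_t\neq\omega)\leq\frac{1}{\sqrt{\delta\ln(t/2)}}.$$
\item[(ii)] For any other decision rule there are distributions $F_0\neq F_1$
with full support on $S=\{0,1\}$ for which asymptotic learning fails at every
$\mu\in(0,1)$.
\end{enumerate}
\end{theorem}

\subsubsection*{Proof Outline of Theorem \ref{th:main}}

Consider probability matching in state $1$. Completing a square gives
$f_1(x)/x\geq1+\delta(1-x)^2$. The drift $f_1(x)-x$ vanishes as $x$ approaches
the wrong consensus $0$, which is why an urn analysis must exclude that point
separately. The ratio $f_1(x)/x$, in contrast, stays away from $1$ there. The
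score $a_{t+1}/k_t$ measures exactly this ratio, and summing the scores bounds
the expected share of mistakes.

For necessity, let $y<z<\sigma(y)$. With weak signals, $k_t-zt$ drifts upward
whenever it is positive. Thus a decreasing exponential of it, truncated at $1$,
has nonincreasing expectation. Learning in state $0$ makes this expectation tend
to its maximum, $1$. It must therefore equal $1$ from the start, which means
that $x_t$ never exceeds $z$.

\subsection{Unspecified Information Structures}

Now let signals be conditionally independent, with agent $t$ drawing hers from
her own pair $(F_0^t,F_1^t)$ and updating accordingly. Let $\delta_t\in[0,2]$ be
the informativeness of this pair; we allow $\delta_t=0$.

\begin{theorem}\label{th:gl}
Let $0<\mu<1$. DeGroot prior formation with probability matching satisfies
asymptotic learning if and only if $\sum_{t\geq3}\delta_t/t=\infty$.
\end{theorem}

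Under the uniform prior a signal has law $\nu/2$ and induces the belief $g_1$,
whose variance is $\delta/8$. Theorem 2 of ABM, which assumes that these
variances are bounded away from zero, is therefore the case $\inf_t\delta_t>0$.

\subsubsection*{Proof Outline of Theorem \ref{th:gl}}

The sufficiency proof of Theorem \ref{th:main} treats one agent at a time, so it
applies unchanged. Conversely, agent $t$ removes at most a fraction $\delta_t/t$
of the expected share of mistakes.

\section{Extensions}\label{extensions}

\subsubsection*{General Finite State Space}

Let states and actions range over $\{1,\dots,n\}$, with signal distributions
$F_1,\dots,F_n$. Start from any fixed history, of length $t_0$, that contains
every action. Each later agent takes the vector of observed action shares as her
prior, applies Bayes' rule, and draws her action from her posterior.

\begin{theorem}\label{th:n}
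We have $\p_i(a_t=i)\to1$ if and only if $F_i$ is not a convex combination of
$\{F_j:j\neq i\}$. If it is such a combination, then in state $i$ the expected
share of mistakes among the first $T$ actions is at least $1/(et_0)$ for every
$T\geq t_0$.
\end{theorem}

Section 6 of ABM asserts that probability matching achieves learning whenever
the $F_j$ are pairwise distinct. For $n\geq3$ this is not enough. Suppose that a
binary signal equals $1$ with probability $\frac14$, $\frac12$, and $\frac34$ in
states $1$, $2$, and $3$. Then $F_2=\frac12(F_1+F_3)$, so state $2$ is not
learned. Their reduction to two states pools all the false states, but the
pooled signal distribution depends on the history and can coincide with the true
one. This does not affect their theorem for two states.

\section{Concluding Remarks}\label{conclusion}

ABM's proof also shows that $x_t\to\omega$ almost surely under probability
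matching. This is not part of their theorem, but it follows from our proof if
one admits the martingale convergence theorem: in state $1$, $x_t$ is a
submartingale in $[0,1]$ whose mean tends to $1$, and state $0$ is symmetric.

The bound in Theorem \ref{th:main} depends on the information structure only
through $\delta$. We do not claim that its order in $t$ is optimal.

\section{Proofs}\label{proofs}

\begin{proof}[\textbf{Proof of Theorem \ref{th:main}}]
\emph{(i) Sufficiency.} By symmetry, take $\omega=1$. For $x\in(0,1)$,
\begin{equation}\label{eq:gain}
\frac{f_1(x)}{x}=\int\frac{g_1^2}{q_x}\dd\nu
=1+\int\frac{(g_1-q_x)^2}{q_x}\dd\nu\geq1+\delta(1-x)^2.
\end{equation}
The second equality holds because $g_1$ and $q_x$ integrate to $1$. The
inequality holds because $g_1-q_x=(1-x)(g_1-g_0)$ and $q_x\leq1$.

Let $r_t=\E_1[1-x_t]$ be the expected share of mistakes. By \eqref{eq:gain},
$\E_1a_{t+1}\geq\E_1x_t$. Hence $\p_1(a_{t+1}=0)\leq r_t$ and, as $x_{t+1}$ is a
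weighted average of $x_t$ and $a_{t+1}$, the sequence $r_t$ is nonincreasing.

The count $k_t$ increases whenever $a_{t+1}=1$. So along every history the
nonzero terms $a_{t+1}/k_t$ with $2\leq t\leq T$ are reciprocals of distinct
integers in $\{1,\dots,T\}$, and
\begin{equation}\label{eq:count}
\sum_{t=2}^T\frac{a_{t+1}}{k_t}\leq1+\sum_{t=2}^T\frac1t.
\end{equation}
For these $t$, \eqref{eq:gain} and $\E_1[(1-x_t)^2]\geq r_t^2\geq r_T^2$ give
$$\E_1\Big[\frac{a_{t+1}}{k_t}\Big]
=\frac1t\,\E_1\Big[\frac{f_1(x_t)}{x_t}\Big]\geq\frac{1+\delta r_T^2}{t}.$$
Taking expectations in \eqref{eq:count} and cancelling the harmonic sums, we get
\begin{equation}\label{eq:rate}
r_T^2\sum_{t=2}^T\frac{\delta}{t}\leq1.
\end{equation}
Since $\p_1(a_{T+1}=0)\leq r_T$ and $\sum_{t=2}^T1/t\geq\ln\frac{T+1}{2}$, this
proves (i).

\medskip
\emph{(ii) Necessity.} By symmetry, assume that $c=\sigma(y)>y$ for some
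$y\in[0,1]$, and fix $z\in(y,c)$. Let the signal equal the state with
probability $\frac12+\epsilon$. Choose $\epsilon\in(0,\frac12)$ so small that
the prior $z$ leads to a posterior of at least $y$ after either signal.
Posteriors increase with the prior and $\sigma$ is nondecreasing, so
$f_0(x)\geq c$ whenever $x\geq z$.

The function $h(\lambda)=e^{\lambda z}(1-c+ce^{-\lambda})$ has $h(0)=1$ and
$h'(0)=z-c<0$. Fix $\lambda>0$ with $h(\lambda)\leq1$, and let
$$W_t=\min\{1,e^{\lambda(zt-k_t)}\},$$
so that $W_t=1$ exactly when $x_t\leq z$. If $x_t\leq z$, then
$W_{t+1}\leq1=W_t$. If $x_t>z$, then $W_{t+1}\leq W_te^{\lambda(z-a_{t+1})}$,
and in state $0$ the last factor has conditional mean at most $h(\lambda)\leq1$,
because $f_0(x_t)\geq c$. Hence $\E_0W_t$ is nonincreasing.

Suppose that asymptotic learning holds for some $\mu\in(0,1)$. By Markov's
inequality and \eqref{eq:avg},
$$1\geq\E_0W_t\geq\p_0(x_t\leq z)\geq1-\E_0x_t/z\to1.$$
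Being nonincreasing, $\E_0W_t$ must equal $1$ for all $t\geq2$. Thus
$x_t\leq z$ on every finite history that has positive probability in state $0$.
Both signals have positive probability in both states, so the same finite
histories have positive probability in state $1$. Therefore $\E_1x_t\leq z<1$
for all $t\geq2$, contradicting \eqref{eq:avg}.
\end{proof}

The remaining two proofs concern the extensions only.

\begin{proof}[\textbf{Proof of Theorem \ref{th:gl}}]
For agent $t+1$, \eqref{eq:gain} holds with her own densities and with
$\delta_{t+1}$ in place of $\delta$. The derivation of \eqref{eq:rate} then
gives $\p_1(a_{T+1}=0)\leq r_T$ and $r_T^2\sum_{t=2}^T\delta_{t+1}/t\leq1$.
State $0$ is symmetric, so learning holds if $\sum_t\delta_t/t=\infty$.

For the converse, note that $q_x\geq\min\{x,1-x\}\geq x(1-x)$. The equalities in
\eqref{eq:gain} thus give $f_1(x)-x\leq\delta_{t+1}(1-x)$ for agent $t+1$. Hence
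$$r_{t+1}=r_t-\frac{\E_1[a_{t+1}-x_t]}{t+1}
\geq\Big(1-\frac{\delta_{t+1}}{t+1}\Big)r_t,$$
and $r_T\geq\frac12\prod_{t\geq3}(1-\delta_t/t)$ for all $T\geq2$. Every factor
is at least $\frac13$, so the product is positive if $\sum_t\delta_t/t<\infty$.
In that case \eqref{eq:avg} fails.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:n}}]
Let $g_j\geq0$ be densities of the $F_j$ with respect to $\nu=\sum_jF_j$, with
$\sum_jg_j=1$. Let $k_t^j$ count action $j$ up to time $t$, and put
$x_t^j=k_t^j/t$ and $r_t=\E_i[1-x_t^i]$. For a vector $x$ of positive shares let
$q_x=\sum_jx^jg_j\in(0,1]$. In state $i$, agent $t+1$ takes action $j$ with
conditional probability $x_t^j\int g_jg_i/q_{x_t}\dd\nu$. The nonzero terms
$\mathbf 1\{a_{t+1}=j\}/k_t^j$ with $t_0\leq t\leq T$ are reciprocals of
distinct integers in $\{1,\dots,k_T^j\}$. Summing and taking expectations gives
\begin{equation}\label{eq:ncount}
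\sum_{t=t_0}^T\frac1t\,\E_i\int\frac{g_jg_i}{q_{x_t}}\dd\nu
\leq\E_iH(k_T^j),\qquad\text{where }H(k)=\sum_{m=1}^k\frac1m.
\end{equation}
As in \eqref{eq:gain},
\begin{equation}\label{eq:ngain}
\int\frac{g_i^2}{q_x}\dd\nu\geq1+\int(g_i-q_x)^2\dd\nu\geq1.
\end{equation}
In particular $\p_i(a_{t+1}\neq i)\leq r_t$, and $r_t$ is nonincreasing. Let $C$
be the convex hull of $\{g_j:j\neq i\}$, a compact subset of $L^2(\nu)$.

Suppose that $g_i\notin C$, and let
$\eta=\min_{g\in C}\int(g_i-g)^2\dd\nu>0$. Since $g_i-q_x=(1-x^i)(g_i-g)$ for
some $g\in C$, the left side of \eqref{eq:ngain} is at least $1+\eta(1-x^i)^2$.
Now \eqref{eq:ncount} with $j=i$, together with $k_T^i\leq T$, gives
$$\eta\,r_T^2\sum_{t=t_0}^T\frac1t\leq H(t_0-1).$$
Hence $r_T\to0$, and state $i$ is learned.

Suppose instead that $g_i=\sum_{j\neq i}\alpha_jg_j$ is a convex combination.
Average \eqref{eq:ncount} over $j\neq i$ with the weights $\alpha_j$. By
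\eqref{eq:ngain}, the left side becomes at least
$\sum_{t=t_0}^T1/t\geq\ln(T/t_0)$. On the right side use $H(k)\leq1+\ln k$, the
bound $k_T^j\leq T(1-x_T^i)$, and the concavity of the logarithm. This gives
$\ln(T/t_0)\leq1+\ln(Tr_T)$, that is, $r_T\geq1/(et_0)$. Since
$r_T=\frac1T\sum_{t\leq T}\p_i(a_t\neq i)$, state $i$ is not learned.
\end{proof}

\end{document}
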